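\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Exact Simulation and Exact Score Targets\\ for Nonlinear Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear stochastic differential equation (SDE), one can draw the solution $X_T$ and an unbiased regression target for the score $\nabla\log p_T$ without discretisation error. We show that the same is possible for nonlinear SDEs with state-dependent noise, in any dimension. Our main result is an algorithm that returns a sample with exactly the law of $X_T$ after a finite expected number of pointwise evaluations of the coefficients. The previous general exact method has infinite expected running time. For uniformly elliptic equations with bounded measurable drift, the algorithm needs only a Dini modulus of continuity for the diffusion matrix, and for a H\"older modulus its cost is polynomial in the dimension. The Dini condition is sharp: in dimension two or more, no exact algorithm exists for any non-Dini modulus. The method also covers unbounded and locally elliptic coefficients. Under additional smoothness it returns an exact score target, whose second moment has the optimal order as $T\to0$. Finally, for smooth SDEs under H\"ormander's condition, we obtain exact samples and score targets of nearly minimal variance in finite expected time.
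\end{abstract}

\section{Introduction}

A generative diffusion model turns data into noise with a forward SDE, and learns to reverse this process by estimating the score $\nabla\log p_t$ of its marginals \cite{Ho,Song}. The forward equation is almost always linear, because linearity makes two operations exact. One can draw $X_t$ given $X_0$, and one can compute a target $H$ with $\E[H\mid X_t]=\nabla\log p_t(X_t)$ on which to train a network.

For nonlinear SDEs, Mirafzali et al.\ \cite{MGW} use Malliavin calculus to write $\partial_k\log p_T(y)=-\E[\delta(u_k)\mid X_T=y]$, where $\delta(u_k)$ is the Skorokhod integral of a covering vector field. The identity is exact, but both $X_T$ and $\delta(u_k)$ are then approximated on a time grid. Nonlinear denoising score matching \cite{Birrell} also relies on a discretisation. The first open problem in \cite{MGW} is to avoid this numerical integration and to lower the variance and the cost. The survey \cite{MM} asks how the variance can be optimised over covering fields.

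Behind these questions lies an older one: can $X_T$ itself be sampled exactly, at finite expected cost? The algorithms of Beskos and Roberts and their successors \cite{BR,BPR,CH} use rejection sampling on path space. Path laws with different diffusion matrices are mutually singular, so these methods must first transform the equation to one with constant noise. This is generally impossible in dimension two or more. Blanchet and Zhang \cite{BZ} gave the first exact algorithm for general multivariate elliptic diffusions with smooth coefficients. It uses rough paths, and its expected running time is infinite. Unbiased \emph{estimators} of $\E f(X_T)$ are available \cite{RG,BK,HTT}, but they carry signed weights and do not produce samples, and signs cannot be removed from an unbiased estimator in general \cite{JT}. Recent rejection-based samplers for linear diffusion models \cite{CCDR} reach high accuracy but do not treat state-dependent noise. To our knowledge, exact simulation of general multivariate diffusions in finite expected time has remained open.

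In this paper we solve this problem, and then the corresponding problem for the score.
\begin{enumerate}
\item We give an exact algorithm for locally elliptic SDEs, with an explicit bound on its expected cost (Theorem~\ref{thm:main}). The drift need only be measurable. In the uniformly elliptic H\"older case the cost is linear in $T$ and polynomial in the dimension (Corollary~\ref{cor:cases}).
\item We identify the regularity that exact simulation requires. It is possible for all diffusion matrices with a given modulus of continuity if and only if the modulus is Dini (Theorem~\ref{thm:dini}).
\item We obtain an exact score target of finite variance from the same run. It involves no variation process and no Malliavin matrix (Theorem~\ref{thm:score}).
\item For smooth SDEs we replace ellipticity by H\"ormander's condition, at the price of an uncontrolled dependence on the dimension (Theorem~\ref{thm:hor}).
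\end{enumerate}

The main idea is to make Levi's parametrix expansion nonnegative. The usual expansion starts from a Gaussian with frozen coefficients, and its correction terms have both signs. We deform the Gaussian into a compactly supported \emph{subsolution} of the backward equation that keeps the full Dirac mass at its pole. All corrections are then nonnegative. The expansion becomes a probability density on finite sequences of space-time points, and we sample it by rejection from a driftless Euler scheme on a random grid.

Several ingredients have precedents. Freezing the coefficients at the terminal point inside It\^o's formula is the technique of Bass and Perkins \cite{BP}. Parametrix series were used for simulation in \cite{BK}. Levi functions with a nonnegative remainder underlie the walk on ellipsoids for elliptic boundary value problems \cite{ENS}. Our score target combines a shift of the path, as in \cite{Wang}, with the likelihood ratio method \cite{CG}. The counterexample uses radial coefficients of Gilbarg--Serrin type \cite{GS}, and the hypoelliptic algorithm uses the series method \cite{Dev}.

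Section~\ref{sec:method} states the results and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:app} applies them to generative models, and Section~\ref{sec:sum} discusses their limitations. All proofs are in the appendices.

\section{Methodology}\label{sec:method}

Let $D\subseteq\R^m$ be open and connected, and consider
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad 0\le t\le T .
\end{equation}
Put $a=\sigma\sigma^\top$ and $\mathcal L=\frac12\tr(a\nabla^2)+b\cdot\nabla$. We write $\|\cdot\|$ for the operator norm and $|z|_A=|A^{-1/2}z|$. Moduli of continuity refer to the parabolic distance $|x-y|+|s-t|^{1/2}$.

An \emph{algorithm} is a measurable procedure that uses random numbers and exact real arithmetic. It is given $X_0$ and the bounds that appear in the hypotheses. It accesses the SDE only through \emph{evaluations} of $(a,b)$ at points of its choice. It is \emph{exact} if it stops almost surely and its output has the law of $X_T$.

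\subsection{Elliptic SDEs}\label{sec:ell}

Here and in Section~\ref{sec:score}, $a$ is continuous and positive definite on $[0,T]\times D$, and $b$ is Borel and locally bounded. Then \eqref{eq:sde} has a unique weak solution up to its exit from $D$, and this solution is strong Markov \cite{SV}. We assume non-explosion: from any starting time and point, the solution stays in $D$ up to time $T$. Fix the constants
\[
\eps=10^{-6},\qquad N=\eps^{-2},\qquad M=512N .
\]
The next definition describes a time scale on which the coefficients are nearly constant.

\begin{definition}[Profile and local scale]\label{def:scale}
A \emph{profile} is a $C^1$ function $\theta:(0,1]\to(0,\infty)$ with
\[
0\le r\theta'(r)\le\tfrac12\theta(r),\qquad \theta(1)\ge\tfrac14,\qquad \int_0^1\theta(r)\,\frac{dr}r=1 .
\]
A continuous function $h:D\to(0,\infty)$ is a \emph{local scale} with profile $\theta$ if the following holds for all $(t,y)$, with $A=a(t,y)$. The ellipsoid $\{x:|x-y|_A^2\le mh(y)/\eps\}$ lies in $D$, and for all $x$ in it and all $s\ge0$ with $0<\tau=t-s\le h(y)$,
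\begin{align}
m\,\|A^{-1/2}(a(s,x)-A)A^{-1/2}\|&\le\eps\,\theta\Bigl(\frac{\tau}{h(y)}\Bigr)\Bigl(1+\frac{|x-y|_A}{\sqrt{m\tau}}\Bigr),\tag{S1}\\
\sqrt{mh(y)}\;|b(s,x)|_A&\le\eps/4,\tag{S2}\\
|h(y)/h(x)-1|&\le\eps^2.\tag{S3}
\end{align}
\end{definition}

We measure the cost of Algorithm~\ref{alg:main} by its number of \emph{moves}. A move uses at most one evaluation, one Gaussian vector and $O(m^3)$ arithmetic operations. It also uses $O(1)$ operations on the known functions $h$ and $\theta$: their values, $\theta'(r)$, $\int_0^r\theta(u)\,du/u$, and a draw from $\theta(r)\,dr/r$. In the H\"older case $\theta$ is a sum of two powers, so the operations on $\theta$ are elementary.

\begin{theorem}[Exact simulation]\label{thm:main}
If \eqref{eq:sde} has a local scale $h$, then Algorithm~\ref{alg:main} is exact. Its expected cost is at most
\[
C\Bigl(1+\E\int_0^T\frac{dt}{h(X_t)}\Bigr),
\]
where $C$ is an absolute constant.
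\end{theorem}

\begin{proof}
See Appendices~\ref{app:kernel} and~\ref{app:exact}.
\end{proof}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is \emph{Dini} if $\int_0^1\omega(u)\,du/u<\infty$. Let $\mathcal C(\omega,\kappa,\beta)$ be the class of SDEs on $\R^m$ such that $I\le a\le\kappa I$, $|b|\le\beta$, and $a$ has modulus $\omega$.

\begin{corollary}\label{cor:cases}
\begin{enumerate}
\item[(i)] If $\omega$ is Dini, a single algorithm is exact on all of $\mathcal C(\omega,\kappa,\beta)$, with expected cost $O(1+T)$. For $\omega(u)=Lu^\alpha$ with $0<\alpha\le1$, the expected cost is at most
\[
C_\alpha\bigl(1+T\,[\,m\beta^2+\kappa m(Lm)^{2/\alpha}\,]\bigr).
\]
\item[(ii)] If $a$ is locally $\alpha$-H\"older on $[0,T]\times D$, then \eqref{eq:sde} has a local scale. It is determined by local bounds on $\|a\|$, $\|a^{-1}\|$, $|b|$ and the H\"older constant of $a$.
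\item[(iii)] Suppose in addition that $D=\R^m$, that these bounds on the unit ball about $y$ grow polynomially in $|y|$, and that all moments of $X_t$ are bounded on $[0,T]$. Then the expected cost is finite.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:cases}.
\end{proof}

By the Markov property, the same algorithm samples $(X_{t_1},\dots,X_{t_n})$ exactly. The regularity in part (i) cannot be lowered, even if infinite expected cost is allowed.

\begin{theorem}[The Dini threshold]\label{thm:dini}
Let $m\ge2$, $\kappa>1$, $\beta\ge0$ and $T>0$, and fix $X_0=x_0$. An algorithm that is exact on all of $\mathcal C(\omega,\kappa,\beta)$ exists if and only if $\omega$ is Dini. The impossibility persists for the subclass with $b=0$ and $a$ smooth and independent of time, even if an evaluation returns all derivatives of $a$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:dini}.
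\end{proof}

\subsection{Score targets}\label{sec:score}

Let $p_T$ be the density of $X_T$ when $X_0$ is drawn from a data distribution. An \emph{exact score target} is an integrable random vector $H$, produced together with an exact sample $X_T$, such that
\begin{equation}\label{eq:target}
\E[H\mid X_T]=\nabla\log p_T(X_T).
\end{equation}
Here $\nabla\log p_T=\nabla p_T/p_T$, and the gradient is a weak derivative.

\begin{theorem}[Exact score target]\label{thm:score}
Let $D=\R^m$. Suppose that $a$ and $b$ are $C^1$ in $x$ and that evaluations also return their first spatial derivatives.
\begin{enumerate}
\item[(a)] Suppose that $I\le a\le\kappa I$ and $|b|\le\beta$. Suppose also that, for every unit vector $e$, we have $|\partial_eb|\le L$ and both $a$ and $\partial_ea$ are $L$-Lipschitz. Put $\Lambda=\kappa L^2m^3+m(1+\beta)^2$. For every data distribution, Algorithm~\ref{alg:score} returns an exact score target with
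\[
\E[\mathrm{cost}]\le C(1+T\Lambda),\qquad \E|H|^2\le Cm\Bigl(\frac1T+\Lambda\Bigr),
\]
where $C$ is an absolute constant.
\item[(b)] Suppose instead that $\|a^{-1}\|$ and the quantities bounded by $\kappa,\beta,L$ in (a), taken on the unit ball about $y$, grow polynomially in $|y|$. Suppose that all moments of $X_t$ are bounded on $[0,T]$. Then Algorithm~\ref{alg:score} returns an exact score target with finite expected cost and finite variance.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:score}.
\end{proof}

The order $m/T$ in (a) is optimal as $T\to0$. Indeed, if $X_0=x_0$, then $m=-\E[(X_T-x_0)\cdot H]$ for any square integrable $H$ satisfying \eqref{eq:target}. Hence $\E|H|^2\ge m^2/(2\kappa mT+2\beta^2T^2)$.

\subsection{Hypoelliptic SDEs}

Now let \eqref{eq:sde} be the It\^o form of $dX_t=V_0(X_t)\,dt+\sum_{i=1}^dV_i(X_t)\circ dB^i_t$ on $\R^m$, with $X_0=x_0$. Assume that the fields are bounded together with all their derivatives. Assume also H\"ormander's condition at $x_0$: for some $l$ and some $c>0$,
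\[
\sum_V\,(V(x_0)\cdot\xi)^2\ge c|\xi|^2\qquad(\xi\in\R^m),
\]
where $V$ runs over $V_1,\dots,V_d$ and the Lie brackets of $V_0,\dots,V_d$ of lengths $2$ to $l$. This is the standard condition for invertibility of the Malliavin matrix. Let $p$ be the density of $X_T$.

\begin{theorem}[Exact simulation under H\"ormander's condition]\label{thm:hor}
For every $n_0\ge1$ and $\zeta>0$ there is an algorithm, depending only on $n_0,\zeta,m,d,T,l,c$ and the derivative bounds, that returns an exact sample $X_T$ and a vector $H$ with
\[
\E[H\mid X_T]=\nabla\log p(X_T),\qquad \max_i|H_i-\partial_i\log p(X_T)|\le\zeta\quad\text{a.s.}
\]
Its total number of evaluations and arithmetic operations has a finite moment of order $n_0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:hor}.
\end{proof}

By Jensen's inequality, all covering fields satisfy $\sum_k\E\,\delta(u_k)^2\ge\E|\nabla\log p(X_T)|^2$. The target of Theorem~\ref{thm:hor} has second moment at most $\E|\nabla\log p(X_T)|^2+m\zeta^2$. So no choice of covering fields improves on it by more than $m\zeta^2$.

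\section{Algorithms}\label{sec:alg}

\subsection{A nonnegative parametrix}

Put $\lambda=N/h$. For points $\x=(s,x)$ and $\y=(t,y)$ with $s<t$, set
\[
\tau=t-s,\quad r=\frac{\tau}{h(y)},\quad A=a(t,y),\quad v=\frac{|x-y|_A^2}{m\tau},\quad
\varphi=\frac{e^{-mv/2}}{\sqrt{(2\pi\tau)^m\det A}} .
\]
When $r<1$, set also
\[
g=\eps\theta(r),\qquad \chi=1-gv^2,\qquad Z=(1-r)^{N+1}\exp\Bigl(-220\,\eps\int_0^r\theta(u)\frac{du}u\Bigr).
\]
We call $(\x,\y)$ \emph{linked} if $r<1$ and $\chi>0$. On linked pairs define
\begin{equation}\label{eq:qk}
q(\x,\y)=Z\varphi\chi^4,\qquad k(\x,\y)=\bigl(\partial_s+\mathcal L-\lambda(x)\bigr)q(\x,\y),
\end{equation}
where the operator acts on $\x$. On all other pairs set $q=k=0$. The function $q$ is $C^1$ in $s$ and $C^3$ in $x$. No coefficient of the SDE is differentiated in \eqref{eq:qk}. Formula \eqref{eq:kformula} gives $k$ in closed form in terms of $a(\y)$, $a(\x)$ and $b(\x)$.

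A \emph{skeleton} from $\x_0=(t_0,x_0)$ is a sequence of points $\x_j=(t_j,x_j)$, $1\le j\le n$, with $n\ge1$, $x_j\in D$ and $t_0<t_1<\dots<t_n\le T$. Let $\nu$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$. Densities of skeletons are taken with respect to $\prod_j\nu(dt_j)\,dx_j$. Define
\begin{equation}\label{eq:pi}
\pi=q(\x_0,\x_1)\prod_{j=2}^nk(\x_{j-1},\x_j)\times
\begin{cases}\lambda(x_n),&t_n<T,\\ 1,&t_n=T.\end{cases}
\end{equation}

\subsection{The sampler}

Let $\rho_x(\tau)=\tau^{-1}\theta\bigl(\tau/(2h(x))\bigr)$ for $0<\tau<2h(x)$, and let $\rho_x=0$ elsewhere. This is a probability density. A \emph{move} from $(s,x)$ draws $u\sim\rho_x$ and chooses one of four options, each with probability $1/4$:
\[
\text{stop},\qquad t=T,\qquad t=s+u,\qquad t=T-u .
\]
Unless it stops, it draws
\[
y\sim\mathcal N\Bigl(x,\ \frac{2m}{2m-1}(t-s)\,a(s,x)\Bigr).
\]
We denote this Gaussian density by $\bar\varphi$. The move fails if $t\notin(s,T]$ or $y\notin D$. The new point $\y=(t,y)$ has sub-probability density
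\[
\bar k(\x,\y)=\begin{cases}\frac14\bigl(\rho_x(t-s)+\rho_x(T-t)\bigr)\bar\varphi,&t<T,\\[2pt] \frac14\bar\varphi,&t=T.\end{cases}
\]
A \emph{trial} makes successive moves from $\x_0$ until it stops, fails or reaches time $T$. It is discarded if it fails or if it stops at its first move. Otherwise it yields a skeleton. The density $\bar\pi$ of this skeleton is $\prod_{j=1}^n\bar k(\x_{j-1},\x_j)$, multiplied by $1/4$ if $t_n<T$.

\begin{proposition}\label{prop:stage}
Start $X$ from $\x_0$ with $t_0<T$, and let $S$ be the first ring of a Poisson clock with rate $\lambda(X_t)$. Then $0\le\pi\le M\bar\pi$, and $\pi$ is a probability density. Under $\pi$, the last point of the skeleton has the law of $(S\wedge T,X_{S\wedge T})$.
\end{proposition}

\begin{proof}
See Appendices~\ref{app:kernel} and~\ref{app:exact}.
\end{proof}

\begin{algorithm}[ht]
\caption{Exact simulation of an elliptic SDE}\label{alg:main}
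\begin{algorithmic}[1]
\Require Initial point $X_0$, horizon $T$, profile $\theta$, local scale $h$
\Ensure A sample with the law of $X_T$
\State $\x_0\gets(0,X_0)$
\While{the time coordinate of $\x_0$ is less than $T$}\Comment{one \emph{stage}}
\Repeat
\State Run a trial from $\x_0$
\State If it yields a skeleton, accept it with probability $\pi/(M\bar\pi)$
\Until{a skeleton is accepted}
\State $\x_0\gets$ the last point of the accepted skeleton
\EndWhile
\State \textbf{Output:} the space coordinate of $\x_0$
\end{algorithmic}
\end{algorithm}

\subsection{The score target}

Fix $t_*\in[0,T)$ and put $\psi(t)=(t-t_*)/(T-t_*)$. For $\eta\in\R^m$, the process $X_t+\psi(t)\eta$ solves on $[t_*,T]$ the SDE with coefficients
\begin{equation}\label{eq:shift}
a^\eta(t,x)=a(t,x-\psi(t)\eta),\qquad b^\eta(t,x)=b(t,x-\psi(t)\eta)+\frac{\eta}{T-t_*}.
\end{equation}
Let $\pi^\eta$ be the density \eqref{eq:pi} built from these coefficients, with $h$ and $\theta$ unchanged. The choices of $t_*$, $h$ and $\theta$ are given in Appendix~\ref{app:score}.

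\begin{algorithm}[ht]
\caption{Exact sample with an exact score target}\label{alg:score}
\begin{algorithmic}[1]
\Require Data point $X_0$, times $t_*<T$, profile $\theta$, local scale $h$
\Ensure A pair $(X_T,H)$ satisfying \eqref{eq:target}
\State Run Algorithm~\ref{alg:main} on $[0,t_*]$
\State Run it again on $[t_*,T]$ from the point obtained, and store the accepted skeletons
\State $H\gets-\sum\nabla_\eta\log\pi^\eta\big|_{\eta=0}$, summed over the stored skeletons with their points held fixed
\State \textbf{Output:} $(X_T,H)$
\end{algorithmic}
\end{algorithm}

\section{Application to generative models}\label{sec:app}

Let $(X_t,H)$ be the output of Algorithm~\ref{alg:score} with horizon $t$. By \eqref{eq:target}, every square integrable candidate score $\hat s$ satisfies
\[
\E|\hat s(t,X_t)-H|^2=\E|\hat s(t,X_t)-\nabla\log p_t(X_t)|^2+\E|H-\nabla\log p_t(X_t)|^2 .
\]
The last term is finite and does not depend on $\hat s$. Training on these pairs therefore minimises the true score matching loss. The nonlinear SDE tested in \cite{MGW} has a smooth bounded drift and, after rescaling, falls under Theorem~\ref{thm:score}(a). Part (b) covers confining polynomial drifts with multiplicative noise.

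Generation uses the reverse equation
\[
dY_t=(-b+\operatorname{div}a+a\hat s)(T-t,Y_t)\,dt+\sigma(T-t,Y_t)\,dB_t .
\]
Theorem~\ref{thm:main} asks for no continuity of the drift. In the setting of Theorem~\ref{thm:score}(a), let $\hat s$ be any Borel function with a known linear growth bound. Corollary~\ref{cor:cases}(iii) then simulates the reverse equation exactly, at finite expected cost from each starting point. Discretisation error is thus absent from both training and sampling.

\section{Summary}\label{sec:sum}

Multivariate elliptic diffusions can be simulated exactly in finite expected time, and Dini continuity of the diffusion matrix is the precise threshold for exact simulation. With more smoothness, the same construction gives exact score targets. Under H\"ormander's condition, exact samples and targets of nearly minimal variance are still available.

These are complexity results, and we report no experiments. The absolute constants were chosen to keep the proofs short and are far too large for direct use. We do not claim that the power of $m$ in Corollary~\ref{cor:cases} is optimal. The algorithm behind Theorem~\ref{thm:hor} solves a PDE on a grid, so its cost is at least exponential in the dimension. Whether hypoelliptic SDEs admit exact simulation at a cost polynomial in the dimension is left open.

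\appendix

\section{Estimates for the parametrix}\label{app:kernel}

A profile is nondecreasing and $\theta(r)/\sqrt r$ is nonincreasing. With the normalisation of $\theta$, this gives $\sqrt r/4\le\theta(r)\le1/2$ and $\theta(0+)=0$.

\subsection{Positivity and Gaussian bounds}

\begin{lemma}\label{lem:kernel}
For a linked pair we have $x\in D$, $h(x)/2\le h(y)\le2h(x)$, and
\[
e^{v/4}\varphi\le2\bar\varphi,\qquad 0\le q\le2\bar\varphi,\qquad 0\le k\le2000\,\frac g\tau\,\bar\varphi\le4000\,\eps\,\rho_x(\tau)\,\bar\varphi .
\]
\end{lemma}

\begin{proof}
We have $v<g^{-1/2}$ and $g\ge\eps\sqrt r/4$. Hence $|x-y|_A^2=mh(y)rv\le2mh(y)\eps^{-1/2}$. So $x$ lies in the ellipsoid of Definition~\ref{def:scale}, and (S1)--(S3) apply. Since $g\le\eps/2$,
\begin{equation}\label{eq:small}
g(1+\sqrt v)(1+v)\le4g^{1/4}\le\tfrac18 .
\end{equation}
Put $z=A^{-1/2}(x-y)$, $\tilde a=A^{-1/2}a(s,x)A^{-1/2}$ and $\tilde b=A^{-1/2}b(s,x)$. Define
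\[
\gamma_1=\frac{z^\top(\tilde a-I)z}\tau,\qquad\gamma_2=\tr(\tilde a-I),\qquad\gamma_3=\tilde b\cdot z,\qquad\hat v=\frac{z^\top\tilde az}{m\tau}=v+\frac{\gamma_1}m .
\]
By (S1) and (S2),
\begin{equation}\label{eq:gammas}
|\gamma_1|\le gv(1+\sqrt v),\qquad|\gamma_2|\le g(1+\sqrt v),\qquad|\gamma_3|\le g\sqrt v .
\end{equation}
In particular $\frac78v\le\hat v\le\frac98v$ and $|\gamma_2|,|\gamma_3|\le\frac18$.

\emph{A formula for $k$.} In the variables $(\tau,z)$, the operator $\partial_s+\mathcal L$ is $\frac12\tr(\tilde a\nabla^2)+\tilde b\cdot\nabla-\partial_\tau$. We have $\nabla\varphi=-z\varphi/\tau$ and $\partial_\tau\varphi=\frac12\Delta\varphi$. Moreover,
\[
\nabla\chi=-\frac{4gv}{m\tau}z,\qquad\nabla^2\chi=-\frac{4g}{m\tau}\Bigl(vI+\frac{2zz^\top}{m\tau}\Bigr),\qquad-\tau\partial_\tau\chi=\bigl(\eps r\theta'(r)-2g\bigr)v^2,
\]
and $-\tau\partial_\tau\log Z=220g+(N+1)r/(1-r)$. The product rule gives
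\begin{equation}\label{eq:kformula}
k=\frac{Z\varphi}\tau\,(P+\Theta\chi^4),\qquad P=\chi^4(220g+R_0)+4\chi^3R_1+\chi^2R_2,
\end{equation}
where
\begin{align*}
\Theta&=\frac{(N+1)r}{1-r}-\lambda(x)\tau,\qquad R_0=\frac{\gamma_1-\gamma_2}2-\gamma_3,\qquad R_2=\frac{96g^2v^2\hat v}m,\\
R_1&=gv(4\hat v-2v-2)-\frac gm(2v\gamma_2+4\hat v+4v\gamma_3)+\eps r\theta'(r)v^2 .
\end{align*}

\emph{Bounds on $P$.} We use $\sqrt v\le(3+v^2)/4$, $v\le(1+v^2)/2$ and $v^{3/2}\le(1+3v^2)/4$ to obtain
\[
|R_0|\le\tfrac g2(1+3\sqrt v+v+v^{3/2})\le g(2+v^2).
\]
The quantity $2v\gamma_2+4\hat v+4v\gamma_3$ lies in $[0,\frac{21}4v]$, and $0\le\eps r\theta'(r)\le g/2$. Therefore
\[
g(v^2-27)\le g\bigl(\tfrac32v^2-\tfrac{29}4v\bigr)\le R_1\le3gv^2 .
\]
Since $gv^2<1$, we also have $0\le R_2\le108gv$.

If $v^2\ge54$, then $v^2-27\ge v^2/2$. If $v^2<54$, then $\chi\ge1/2$. In both cases $4\chi^3R_1\ge2gv^2\chi^3-216g\chi^4$. It follows that
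\begin{equation}\label{eq:P}
2g\chi^4+\chi^2R_2\le P\le g(276+67v^2)\le900\,g\,e^{v/4}.
\end{equation}

\emph{Bounds on $\Theta$.} By (S3), $(N-1)r\le\lambda(x)\tau\le(N+1)r$. Hence $\Theta\ge0$, and so $k\ge0$. Using $\sqrt u\,(2+u)e^{-u}\le2$ with $u=Nr$, we get
\begin{equation}\label{eq:Theta}
Z\Theta\le r(1-r)^N(2+Nr)\le2\eps\sqrt r\le8g .
\end{equation}

\emph{Comparison of the Gaussians.} Let $\epsilon_1=\|\tilde a-I\|\le g(1+\sqrt v)/m$. Then $\det\tilde a\le e^{m\epsilon_1}$ and $\tilde a^{-1}\le(1+2\epsilon_1)I$. By \eqref{eq:small},
\begin{align*}
\frac{\bar\varphi}\varphi&\ge\Bigl(1-\frac1{2m}\Bigr)^{m/2}e^{-m\epsilon_1/2}\exp\Bigl(\frac{mv}2\Bigl[1-\Bigl(1-\frac1{2m}\Bigr)(1+2\epsilon_1)\Bigr]\Bigr)\\
&\ge2^{-1/2}e^{v/4-m\epsilon_1(1+v)}\ge\tfrac12e^{v/4}.
\end{align*}
This gives $q\le2\bar\varphi$. Together with \eqref{eq:kformula}--\eqref{eq:Theta}, it also gives $k\le2000(g/\tau)\bar\varphi$. Finally, $r'=\tau/(2h(x))$ satisfies $r'\le r\le4r'$. Hence $\theta(r)\le2\theta(r')$, which is the inequality $g/\tau\le2\eps\rho_x(\tau)$.
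\end{proof}

\subsection{Domination by the proposal}

The kernel $k(\x,(T,y))$ is singular as $s\uparrow T$, and we absorb the singularity into a weight. For $u>0$ let
\[
W_x(u)=\frac{\theta\bigl(\min\{u/(2h(x)),1\}\bigr)}{\min\{u,2h(x)\}} .
\]
Put $w(s,x)=W_x(T-s)$ for $s<T$, and $w(T,x)=1$.

\begin{lemma}\label{lem:dom}
For all pairs,
\[
q(\x,\y)\,w(\y)\le16\,\bar k(\x,\y),\qquad k(\x,\y)\,w(\y)\le\tfrac14\,w(\x)\,\bar k(\x,\y).
\]
Consequently $\pi\le4^{1-n}M\bar\pi$ on skeletons with $n$ points.
\end{lemma}

\begin{proof}
We may assume that the pair is linked, so that $\tau<2h(x)$. The function $W_x$ is nonincreasing, $uW_x(u)$ is nondecreasing, and $W_x=\rho_x$ on $(0,2h(x))$. As a function of the value $h=h(x)$, the quantity $W_x(u)$ is nonincreasing and $hW_x(u)$ is nondecreasing. Since $h(y)\ge h(x)/2$, this gives $W_y\le2W_x$.

Let $t<T$ and $u=T-t$. At the larger of $\tau$ and $u$, the function $W_x$ is at most $2W_x(\tau+u)=2w(\x)$. At the smaller of the two it equals $\rho_x$. Hence
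\[
\rho_x(\tau)\,w(\y)\le4w(\x)\bigl(\rho_x(\tau)+\rho_x(u)\bigr),\qquad w(\y)\le2\bigl(\rho_x(\tau)+\rho_x(u)\bigr).
\]
In other words,
\begin{equation}\label{eq:env}
\rho_x(\tau)\,\bar\varphi\,w(\y)\le16\,w(\x)\,\bar k,\qquad\bar\varphi\,w(\y)\le8\bar k .
\end{equation}
For $t=T$ these inequalities hold as well, because then $\rho_x(\tau)=w(\x)$ and $\bar\varphi=4\bar k$. The first two claims follow from Lemma~\ref{lem:kernel}, since $64000\,\eps\le1/4$.

Multiplying along a skeleton, the weights telescope:
\[
q(\x_0,\x_1)\prod_{j=2}^nk(\x_{j-1},\x_j)\;w(\x_n)\le16\cdot4^{1-n}\prod_{j=1}^n\bar k(\x_{j-1},\x_j).
\]
If $t_n=T$, this proves the last claim. If $t_n<T$, we have $w(\x_n)\ge1/(8h(x_n))=\lambda(x_n)/(8N)$. Including the stopping probability $1/4$, the constant becomes $16\cdot8N\cdot4=M$.
\end{proof}

\section{Exactness and cost}\label{app:exact}

\subsection{Proof of Proposition~\ref{prop:stage}}

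Let $J_t=\exp(-\int_{t_0}^t\lambda(X_s)\,ds)$, and let $\mu_t(f)=\E[J_tf(X_t)]$ be the law of the killed process. Fix $t\in(t_0,T]$ and a nonnegative $f\in C_c(D)$, and put
\[
u(s,x)=\int q((s,x),(t,y))f(y)\,dy,\qquad s<t .
\]
This function is $C^{1,2}$. It vanishes for $x$ outside a compact subset of $D$, namely the union of the ellipsoids centred at the points of $\operatorname{supp}f$. By Lemma~\ref{lem:kernel}, $0\le u\le2\sup f$.

We have $u(s,x)\to f(x_*)$ as $(s,x)\to(t,x_*)$ with $x_*\in D$. Indeed, substitute $y=x+\sqrt\tau\,\xi$. Then $Z\to1$ and $\chi\to1$, so $\tau^{m/2}q$ converges to the $\mathcal N(0,a(t,x_*))$ density at $\xi$. The bound $q\le2\bar\varphi$ allows dominated convergence.

Apply It\^o's formula to $J_su(s,X_s)$, take expectations, and let $s\uparrow t$. Since $k\ge0$, monotone convergence applies to the time integral, and we obtain
\[
\mu_t(f)=u(\x_0)+\int_{t_0}^tds\int\mu_s(dx)\int k((s,x),(t,y))f(y)\,dy .
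\]
Hence $\mu_t$ has a density $p^\lambda(t,\cdot)$, and
\begin{equation}\label{eq:duhamel}
p^\lambda=q(\x_0,\cdot)+\mathcal Kp^\lambda,\qquad\mathcal KF(\y):=\int_{t_0}^t\!\int F(s,x)\,k((s,x),\y)\,dx\,ds .
\end{equation}
Iterating gives $p^\lambda\ge\Sigma:=\sum_{n\ge0}\mathcal K^nq(\x_0,\cdot)$.

For the opposite inequality, kill the process also when it leaves an open set $D'\ni x_0$ with compact closure in $D$. Call the resulting density $p'$. Stop It\^o's formula at the exit time and drop the boundary term, which is nonnegative. This gives $p'\le q(\x_0,\cdot)+\mathcal Kp'$, and hence $p'\le\Sigma+\mathcal K^np'$ for all $n$.

By Lemma~\ref{lem:dom}, $\mathcal K$ has norm at most $1/4$ on $L^1(w\,d\nu\,dy)$. The function $p'$ belongs to this space. Indeed, $h$ is bounded below on $D'$, so on $D'$ the weight $w(t,y)$ is bounded by a $\nu$-integrable function of $t$ alone. Therefore $\mathcal K^np'\to0$, and $p'\le\Sigma$ almost everywhere for $\nu\otimes dy$. Letting $D'\uparrow D$ and using non-explosion, we conclude that $p^\lambda=\Sigma$ almost everywhere.

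The law of $(S\wedge T,X_{S\wedge T})$ has density $\lambda(y)p^\lambda(t,y)$ for $t<T$ and $p^\lambda(T,y)$ for $t=T$. Since $p^\lambda=\Sigma$, this is the marginal of the last point under \eqref{eq:pi}. In particular $\pi$ has total mass one. The bounds $0\le\pi\le M\bar\pi$ come from Lemmas~\ref{lem:kernel} and~\ref{lem:dom}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{prop:stage}, each trial is accepted with probability exactly $1/M$, and the accepted skeleton has density $\pi$. Each move ends its trial with probability at least $1/2$. By Wald's identity, a stage uses at most $2M$ moves on average, whatever its starting point.

Let $S_0=0$, and let $S_1<S_2<\cdots$ be the rings of a Poisson clock with rate $\lambda(X_t)$. By Proposition~\ref{prop:stage} and the strong Markov property, the successive values of $\x_0$ have the same joint law as the points $(S_j\wedge T,X_{S_j\wedge T})$. The path of $X$ on $[0,T]$ is a compact subset of $D$, so there are almost surely finitely many rings before $T$. The algorithm therefore stops, and its output has the law of $X_T$. The expected number of stages is $1+\E\int_0^T\lambda(X_t)\,dt$. Multiplying by $2M$ gives the cost bound.\qed

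\subsection{Proof of Corollary~\ref{cor:cases}}\label{app:cases}

(i) Replacing $\omega(u)$ by $\int_1^2\omega(us)\,ds$, which lies between $\omega(u)$ and $2\omega(u)$, we may assume that $\omega$ is $C^1$ on $(0,\infty)$. We have $|x-y|+\sqrt\tau\le\sqrt{\kappa m\tau}\,(1+\sqrt v)$. By concavity, the left side of (S1) is at most $m\,\omega(\sqrt{\kappa m\tau})(1+\sqrt v)$. Choose a constant $h$ such that
\[
\frac{2m}\eps\int_0^{\sqrt{\kappa mh}}\omega(u)\frac{du}u\le\frac12,\qquad\beta\sqrt{mh}\le\frac\eps4 .
\]
Then $\theta(r)=\frac m\eps\,\omega(\sqrt{\kappa mhr})+c\sqrt r$ is a profile for a suitable $c\in[\frac14,\frac12]$, and (S1)--(S3) hold. For $\omega(u)=Lu^\alpha$, the two conditions on $h$ hold once $1/h\ge C_\alpha[m\beta^2+\kappa m(Lm)^{2/\alpha}]$.

(ii) Take $\theta(r)=\frac\alpha4r^{\alpha/2}+\frac14\sqrt r$, and let $\kappa(y)\ge1$ be a continuous upper bound for $\|a(\cdot,y)\|$. The computation in (i) gives a positive continuous function $h_0$, determined by the local bounds, such that (S1) and (S2) hold whenever $h\le h_0$. Decrease $h_0$ so that the Euclidean ball about $y$ of radius $(\kappa(y)mh_0(y)/\eps)^{1/2}$ lies in $D$, and so that $\kappa\ge\kappa(y)/2$ on this ball.

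Let $\operatorname{dist}$ be the Riemannian distance on $D$ for the metric $|dx|^2/\kappa(x)$, and define
\[
\sqrt{h(y)}=\inf_{x\in D}\bigl(\sqrt{h_0(x)}+c\operatorname{dist}(x,y)\bigr).
\]
Then $h$ is positive, continuous and at most $h_0$. On the ellipsoid about $y$ we have $|\sqrt{h(x)}-\sqrt{h(y)}|\le c\sqrt{2mh(y)/\eps}$. This gives (S3) when $c$ is small.

(iii) Now $h_0$ may be taken to be an inverse polynomial. Let $h(y)=c(1+|y|^2)^{-j}$, with $j$ large and then $c$ small. Then $h\le h_0$, the ellipsoids have Euclidean diameter $O(\sqrt c)$, and $|\nabla\log h|\le j$. Hence (S3) holds. The moment assumption makes the bound of Theorem~\ref{thm:main} finite.\qed

\section{Necessity of the Dini condition}\label{app:dini}

The sufficiency in Theorem~\ref{thm:dini} is Corollary~\ref{cor:cases}(i). Suppose that $\omega$ is not Dini and that an exact algorithm exists. We will change $a$ in a region which, with positive probability, the algorithm does not inspect.

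\emph{A lower bound forced by exactness.} Run the algorithm with $a=I$ and $b=0$, and call the output $Y$. Let $E_R$ be the event that $|Y-x_0|>3R$ and that no evaluation is made at a point $x$ with $0<|x-Y|<2R$. There are finitely many evaluations, so $\Prob(E_R)>0$ for some $R>0$. The measure $\Prob(Y\in\cdot\,,E_R)$ is nonzero and absolutely continuous. By Lebesgue's differentiation theorem there are a point $y$ with $|y-x_0|\ge3R$ and a constant $c_0>0$ such that
\[
\Prob(|Y-y|<r,\ E_R)\ge c_0r^m\qquad\text{for all small }r .
\]
Translate so that $y=0$. On the event in this display, no evaluation falls in the annulus $\{r\le|x|\le R\}$. Let $a'$ be any member of the class with $a'-I$ supported in this annulus. If we use the same random numbers, the runs for $I$ and $a'$ coincide on that event. Exactness for $a'$ then gives
\begin{equation}\label{eq:lower}
\Prob^{a'}(|X_T|<r)\ge c_0r^m .
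\end{equation}

\emph{The perturbation.} Fix a nonzero smooth function $\xi$, supported in $(1,2)$, with $0\le\xi\le1$. Set
\[
f(u)=c\sum_{i=i_0}^{i_1}\omega(2^{-i})\,\xi(2^iu),\qquad a'(x)=I+f(|x|)\Bigl(I-\frac{xx^\top}{|x|^2}\Bigr),\qquad r=2^{-i_1}.
\]
Here $c\le1$, and $i_0$ is fixed so large that $2^{1-i_0}\le R$ and $\omega(2^{-i_0})\le\kappa-1$. The matrix $a'$ is smooth. It satisfies $\|a'(x)-I\|\le c\,\omega(|x|)$, and $\|\partial_ea'(x)\|\le Cc\,\omega(|x|)/|x|$ for unit vectors $e$.

If $|x-x'|\le|x|/2$, the derivative bound and concavity give $\|a'(x)-a'(x')\|\le Cc\,\omega(|x-x'|)$. Otherwise $|x|,|x'|\le3|x-x'|$, and the bound on $a'-I$ gives the same conclusion. So $a'$ belongs to the class for a small $c$ that does not depend on $i_1$. Since $\omega$ is not Dini,
\[
F:=\int_0^\infty f(u)\,\frac{du}u\longrightarrow\infty\qquad\text{as }i_1\to\infty .
\]

\emph{An upper bound.} Under $a'$, the radius $\varrho_t=|X_t|$ is a diffusion on $(0,\infty)$ with unit noise and drift $(m-1)(1+f(\varrho))/(2\varrho)$. It is reversible with respect to its speed measure
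\[
\mathfrak m(d\varrho)=\varrho^{m-1}\exp\Bigl(-(m-1)\int_\varrho^\infty f(u)\frac{du}u\Bigr)d\varrho .
\]
By the comparison theorem, $\Prob_\varrho(\varrho_T<r)$ is nonincreasing in the starting point $\varrho$. Since $|x_0|\ge3R$,
\[
\mathfrak m([R,2R])\;\Prob^{a'}(|X_T|<r)\le\int\Prob_\varrho(\varrho_T<r)\,\mathfrak m(d\varrho)=\mathfrak m((0,r)).
\]
Hence $\Prob^{a'}(|X_T|<r)\le(r/R)^me^{-(m-1)F}$. As $m\ge2$, this contradicts \eqref{eq:lower} for large $i_1$.\qed

\section{The score target}\label{app:score}

In this appendix $C$ denotes absolute constants. We use the convention $|\nabla\Pi|^2/\Pi=0$ where $\Pi=0$.

\subsection{Two lemmas}

The first lemma is a standard criterion for differentiating under the integral sign.

\begin{lemma}\label{lem:diff}
Let $\Pi^\eta$ be probability densities, indexed by an open ball and pointwise $C^1$ in $\eta$. If $\sup_\eta\int|\nabla_\eta\Pi^\eta|^2/\Pi^\eta<\infty$, then $\partial_e\int F\,\Pi^\eta=\int F\,\partial_e\Pi^\eta$ for every bounded $F$ and every direction $e$.
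\end{lemma}

\begin{proof}
The functions $\xi_u=(\sqrt{\Pi^{\eta+ue}}-\sqrt{\Pi^\eta})/u$ are bounded in $L^2$, by the Cauchy--Schwarz inequality. As $u\to0$, they converge pointwise on $\{\Pi^\eta>0\}$ to $\partial_e\Pi^\eta/(2\sqrt{\Pi^\eta})$. They therefore converge weakly in $L^2$ on that set. The difference quotient of $\Pi^\eta$ equals $2\xi_u\sqrt{\Pi^\eta}+u\xi_u^2$, and the last term tends to zero in $L^1$. Finally, $\partial_e\Pi^\eta=0$ where $\Pi^\eta=0$.
\end{proof}

A dot now denotes the derivative in $\eta$ along an arbitrary unit vector. Write $A=a^\eta(t,y)$ and $G=a^\eta(s,x)-A$.

\begin{lemma}\label{lem:fisher}
Suppose that $h$ is a local scale for \eqref{eq:shift}, with a common profile, for all $\eta$ in an open ball. Suppose that a function $\ell$ satisfies, on linked pairs, $\ell(y)^2\le2\ell(x)^2$ and
\begin{equation}\label{eq:D}
\begin{gathered}
m\|A^{-1/2}\dot AA^{-1/2}\|\le\ell(y),\qquad \sqrt{mh(y)}\,|\dot b^\eta(s,x)|_A\le\ell(y),\\
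m\|A^{-1/2}\dot GA^{-1/2}\|\le\ell(y)\,\theta(r)(1+\sqrt v).
\end{gathered}
\end{equation}
Then the density of one stage from $(t_0,x_0)$ satisfies $\int|\nabla_\eta\pi^\eta|^2/\pi^\eta\le C\ell(x_0)^2$.
\end{lemma}

\begin{proof}
Every term in \eqref{eq:kformula} contains the factor $\chi^2$. Hence $q$ and $k$ are $C^1$ in $\eta$, and their derivatives vanish on pairs that are not linked. The quantities $r$, $g$, $Z$ and $\Theta$ do not depend on $\eta$.

Consider a linked pair and write $\ell=\ell(y)$. We have
\[
\gamma_1=\frac{(x-y)^\top A^{-1}GA^{-1}(x-y)}\tau,\qquad\gamma_2=\tr(A^{-1}G),\qquad\gamma_3=b^\eta(s,x)^\top A^{-1}(x-y).
\]
By \eqref{eq:D}, each $\dot\gamma_i$ obeys the corresponding bound in \eqref{eq:gammas} multiplied by $C\ell$. Also
\[
|\dot v|\le\ell v/m,\qquad|\dot{\hat v}|\le C\ell v,\qquad|\dot\chi|\le2\ell,\qquad|\dot\varphi|\le\ell(1+v)\varphi .
\]
Hence $|\dot R_0|+|\dot R_1|\le C\ell g(1+v^2)$ and $|\dot R_2|\le C\ell R_2$. It follows that
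\[
|\dot P|\le C\ell\bigl(g(1+v^2)\chi^2+\chi R_2\bigr).
\]
The lower bound in \eqref{eq:P} now gives $\dot P^2/P\le C\ell^2g(1+v^4)$. In the same way, $\dot q^2/q\le C\ell^2Z\varphi(1+v^2)$.

The kernel $k$ is the sum of the nonnegative terms $Z\varphi P/\tau$ and $\Theta q/\tau$. The expression $\dot F^2/F$ is subadditive on nonnegative functions, by the Cauchy--Schwarz inequality. Using \eqref{eq:P}, \eqref{eq:Theta} and Lemma~\ref{lem:kernel}, and taking the supremum over directions, we obtain
\[
\frac{|\nabla_\eta q|^2}q\le C\ell(y)^2\,\bar\varphi,\qquad\frac{|\nabla_\eta k|^2}k\le C\ell(y)^2\rho_x(\tau)\,\bar\varphi .
\]
These are the bounds of Lemma~\ref{lem:kernel}, multiplied by $C\ell(y)^2$.

On a skeleton with $n$ points and $\pi^\eta>0$, the vector $\nabla_\eta\log\pi^\eta$ is a sum of $n$ terms, and $\ell(x_j)^2\le2^n\ell(x_0)^2$ for all $j$. Apply the Cauchy--Schwarz inequality to this sum. Then use \eqref{eq:env} and telescope as in Lemma~\ref{lem:dom}. This gives
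\[
|\nabla_\eta\pi^\eta|^2/\pi^\eta\le C\,n^2\,2^n4^{-n}\,\ell(x_0)^2\,\bar\pi^\eta .
\]
The claim follows, because $n^22^{-n}$ is bounded and $\bar\pi^\eta$ has mass at most one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:score}}

Suppose first that the hypotheses of Lemma~\ref{lem:fisher} hold in a ball about $\eta=0$. Let $\Pi^\eta$ be the density of the whole list of accepted skeletons on $[t_*,T]$. It is the product of the densities $\pi^\eta$ of the stages. The law of $X_{t_*}$ does not depend on $\eta$, and we include it in the reference measure.

By Lemma~\ref{lem:diff} with $F=1$, the contribution $\nabla_\eta\log\pi^\eta$ of each stage has mean zero given the earlier stages. These contributions are thus martingale differences. The stages start at time $t_*$ and at the rings of the clock. With $X^\eta=X+\psi\eta$, Lemma~\ref{lem:fisher} and Fatou's lemma give
\begin{equation}\label{eq:totalfisher}
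\int\frac{|\nabla_\eta\Pi^\eta|^2}{\Pi^\eta}\le C\,\E\Bigl[\ell(X_{t_*})^2+\int_{t_*}^T(\lambda\ell^2)(X_t^\eta)\,dt\Bigr].
\end{equation}

Suppose that the right side is bounded uniformly in $\eta$. By Theorem~\ref{thm:main}, the final position $Y$ under $\Pi^\eta$ has the law of $X_T+\eta$. Thus $\E f(X_T+\eta)=\int f(Y)\,\Pi^\eta$ for $f\in C_c^1(\R^m)$. Differentiating at $\eta=0$ with Lemma~\ref{lem:diff} gives
\[
\E\nabla f(X_T)=-\E[f(X_T)H].
\]
This says that $\nabla p_T=p_T\,\E[H\mid X_T=\cdot\,]$ weakly, which is \eqref{eq:target}. Moreover, $\E|H|^2$ is the left side of \eqref{eq:totalfisher} at $\eta=0$. It remains to choose the parameters. In both cases we take $\theta(r)=\sqrt r/2$.

(a) Let $1/h=1/T+16N\Lambda$ and $t_*=T-h$, and let $|\eta|<h$. Note that $h\le1$. On $[t_*,T]$ the matrix $a^\eta$ is $2L$-Lipschitz and $|b^\eta|\le\beta+1$. Hence (S1)--(S3) hold, as in Appendix~\ref{app:cases}. They also hold for the original equation on $[0,t_*]$. From \eqref{eq:shift},
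\[
\|\dot A\|\le L,\qquad\|\dot G\|\le Lr+2L(|x-y|+\sqrt\tau),\qquad|\dot b^\eta|\le L+1/h .
\]
So \eqref{eq:D} holds with any constant $\ell\ge\max\{2mL+1,\,1+\sqrt{m/h}\}$, and we may take $\ell=2\sqrt{m/h}$. Since $\lambda\,(T-t_*)=N$, the right side of \eqref{eq:totalfisher} is at most $Cm/h$. This is the stated variance bound. The cost bound follows from Theorem~\ref{thm:main}.

(b) Let $t_*=0$ and $|\eta|<1$. The coefficients \eqref{eq:shift} and their derivatives in $\eta$ obey polynomial bounds, uniformly in $\eta$. So do the local Lipschitz constants of $a^\eta$ and $\dot a^\eta$. As in Appendix~\ref{app:cases}, $h(y)=c(1+|y|^2)^{-j}$ is a common local scale when $j$ is large and $c$ is small. Increasing $j$ and decreasing $c$ if necessary, \eqref{eq:D} holds with $\ell=1/h$. By (S3), $\ell(y)^2\le2\ell(x)^2$ on linked pairs. The moment assumption bounds both \eqref{eq:totalfisher} and the expected cost.\qed

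\section{The hypoelliptic case}\label{app:hor}

Translate so that $x_0=0$. We use the following form of H\"ormander's theorem, which is proved by Malliavin calculus \cite{KS,Nualart}. Under the hypotheses of Theorem~\ref{thm:hor}, the density $p$ is a Schwartz function. Each of its Schwartz seminorms is bounded in terms of $m,d,T,l,c$ and the derivative bounds.

We call a quantity \emph{negligible} if it is $O(n^{-j})$ for every $j$, with constants that depend only on $j$ and these data.

\begin{lemma}\label{lem:spectral}
There is an exponent $c_m$, depending only on $m$, with the following property. For each $n\ge2$, one can compute with $O(n^{c_m})$ evaluations and operations a trigonometric polynomial $p_n$ such that $\sup_{|y|\le n}(|p_n-p|+|\nabla p_n-\nabla p|)$ is negligible.
\end{lemma}

\begin{proof}
Put $\hat p(\xi)=\E e^{i\xi\cdot X_T}$. Poisson summation gives
\[
\sum_{z\in\mathbb Z^m}p(y+2\pi nz)=(2\pi n)^{-m}\sum_{\xi\in n^{-1}\mathbb Z^m}\hat p(\xi)e^{-i\xi\cdot y}.
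\]
For $|y|\le n$, the terms with $z\ne0$ and the terms with $|\xi|>n$ have negligible sums, and so do their gradients. It therefore suffices to compute $\hat p(\xi)$ with negligible error at the lattice points with $|\xi|\le n$.

Multiply $\sigma$ and $b$ by a fixed smooth cutoff function of $x/n$, equal to one for $|x|\le n$ and to zero for $|x|\ge2n$. Regard the resulting generator $\mathcal L'$ as an operator on the torus $\R^m/(2\pi n\mathbb Z)^m$. Let $e_\xi(x)=e^{i\xi\cdot x}$ and $u(t)=e^{t\mathcal L'}e_\xi$. Then $|u(T,0)-\hat p(\xi)|\le2\,\Prob(\sup_{t\le T}|X_t|\ge n)$, which is negligible.

The moment bounds for the derivatives of the stochastic flow give $\|u(t)\|_{C^j}\le C_jn^j$ for $t\le T$. Let $Q$ be the orthogonal projection onto frequencies of norm at most $n^2$. It follows that $(1-Q)u$ is negligible in $C^2$.

Since $a\ge0$, integration by parts gives $\operatorname{Re}\langle\mathcal L'f,f\rangle\le C\|f\|_2^2$. Hence the Galerkin matrix $\mathcal G=Q\mathcal L'Q$ satisfies $\|e^{t\mathcal G}\|\le e^{Ct}$. We have $\partial_tQu=\mathcal GQu+Q\mathcal L'(1-Q)u$. By Duhamel's formula, $e^{T\mathcal G}e_\xi-Qu(T)$ is negligible in $L^2$. It is also negligible in the supremum norm, because the range of $Q$ has dimension $O(n^{3m})$.

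The entries of $\mathcal G$ are combinations, with factors of size $O(n^4)$, of Fourier coefficients of the truncated $a$ and $b$ at frequencies of norm at most $2n^2$. The trapezoidal rule with $n^4$ points per side computes these coefficients with negligible aliasing error. By Duhamel's formula again, the effect of this error on $e^{T\mathcal G}$ is negligible. Finally, $\|\mathcal G\|=O(n^4)$, so the first $n^5$ terms of the exponential series give $e^{T\mathcal G}$ with negligible error. Every step has a cost polynomial in $n$, with an exponent that depends only on $m$. We take for $p_n$ the real part of the resulting Fourier sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hor}]
Fix an integer $j$ with $j/3-m>n_0c_m$. Choose $K$, depending only on the data, so that the error in Lemma~\ref{lem:spectral} is at most $Kn^{-j}$, and so that $|\nabla p|\le K$ and $p(y)\le K(1+|y|^2)^{-j/2}$.

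\emph{The sample.} Draw $(Y,U)$ uniformly from the region under the graph of $K(1+|y|^2)^{-j/2}$, which is a multiple of a Student density. Accept $Y$ if $U<p(Y)$, and otherwise repeat. The accepted point has density $p$, and the number of proposals is geometric.

To decide whether $U<p(Y)$, compute $p_n$ for $n=2,4,8,\dots$ until $|Y|\le n$ and $|U-p_n(Y)|>Kn^{-j}$. At that level, $U-p(Y)$ has the same sign as $U-p_n(Y)$. The probability that level $n$ does not decide is $O(n^{m-j})$.

\emph{The target.} For the accepted point $Y$, draw independent uniform variables $U_i$ on $[0,1]$ and set
\[
H_i=\zeta\,\bigl\lfloor\partial_i\log p(Y)/\zeta+U_i\bigr\rfloor .
\]
Then $\E[H_i\mid Y]=\partial_i\log p(Y)$ and $|H_i-\partial_i\log p(Y)|\le\zeta$.

We compute the integer parts by the same refinement. Suppose that $n$ is large, $|Y|\le n$ and $p(Y)\ge n^{-j/3}$. The error bounds then confine $\partial_ip(Y)/p(Y)$ to a computable interval of length $O(n^{-j}/p(Y)^2)=O(n^{-j/3})$. This determines $H_i$, except for a set of values of $U_i$ of measure $O(n^{-j/3}/\zeta)$. The probability that $|Y|>n$ or $p(Y)<n^{-j/3}$ is $O(n^{m-j/3})$.

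In both parts, level $2n$ is therefore needed with probability $O(n^{m-j/3})$, and it costs $O(n^{c_m})$. By the choice of $j$, Minkowski's inequality over the dyadic levels shows that each refinement has a cost with a finite moment of order $n_0$. The sum over a geometric number of proposals has the same property.
\end{proof}

\end{document}
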